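# Bidirectional Age of Incorrect Information Among Selfish Entities: The Price of Stability of Unverifiable Status Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a virtual dynamic environment (VDE), each entity pays to measure and announce its own state, and much of the benefit goes to the others. The bidirectional age of incorrect information (BAoII) is the time an entity has spent without a correct picture of everyone. We ask how close selfish entities can come to the cooperative optimum when they can punish each other but can also forge updates. The model has $n$ identical entities with independent Poisson drifts that never cancel, instantaneous lossless broadcast, unverifiable packet contents, and long-run average costs. We study the price of stability over all history-dependent equilibria. For fixed $n$ and vanishing drift rate, it tends to $(n+2)/(3n^{1/3})$, about $1.058$ for two entities. With free transmissions this is its exact worst case. For a bounded ratio of transmission cost to measurement cost, we determine it up to constant factors for all parameters. Finally, for fixed drift rate, costs and positive reaction time, it tends to one as $n\to\infty$ if and only if the drift rate reaches an explicit threshold.

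## I. Introduction

A shared virtual space works only while its participants hold correct representations of one another. Age of information (AoI) measures how old such a representation is [1], and age of incorrect information (AoII) measures how long it has been wrong [2].

Schiavo, Favero, Buratto and Badia [3] introduced BAoII, which resets only when an entity is right about itself and its partner at once. They optimized memoryless updates for two entities. They also observed that a sender gains nothing directly from transmitting, and that no entity can measure another. They left open what happens with many entities, with untrusted entities, and with selfish entities. Together these raise a basic question: will participants who each pay their own costs maintain mutual awareness, and how well?

Earlier work bounds the inefficiency of selfish sources that monitor one process [4], [5]. Repeated games have been used to sustain cooperation on AoI among competing platforms [6], on shared spectrum [7], and between a Metaverse user and a server [8]. False data injected by an adversary is studied in [9], and strategic transmission over gossip networks in [10]. Our setting has a different obstacle. A participant can skip its private measurements and send invented updates with exactly the right statistics. To our knowledge, the best equilibrium of such a status-update game has not been determined before.

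This paper makes three contributions. First, we find the exact limit of the price of stability for slow drift, for every number of entities. It is the worst case when transmissions are free. Second, we find the order of the price of stability for all parameters with a bounded cost ratio. With slow drift, environments of intermediate size suffer most. Third, we give a necessary and sufficient condition for a large selfish environment to be asymptotically optimal. The lower bounds cover adaptive, randomized, correlated and untruthful strategies. The equilibria we construct are truthful and need only a shared clock and packet counters.

Several ideas come from game theory. Enforcement through long-run counts goes back to Radner [11] and is related to the quotas of [12]. Lehrer [13] showed how undetectable deviations restrict long-run equilibria; see [14] for failures of cooperation in large games. Hirshleifer [15] observed that weakest-link public goods suffer little from free riding. The price of stability is from [16].

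Sec. II describes the applications and Sec. III defines the game. Sec. IV states the theorems, Sec. V evaluates them, and Sec. VI concludes. The proofs are in the Appendix.

## II. Bidirectional Applications with Selfish Entities

### A. Immersive Interaction

In social virtual reality and multiplayer games, each user's pose is tracked by that user's device and changes many times per second. The other users see only the resulting packets. They can count those packets, but they cannot tell tracked motion from plausible synthetic motion.

### B. Federated Digital Twins

Digital twins run by different operators exchange states that change much more slowly. Each operator pays for its own sensing, and its partners have no access to its equipment. Most measurements find that nothing has changed, so skipping them is tempting.

## III. Proposed Model: The BAoII Game

There are $n\ge2$ entities. The state $X_i(t)$ of entity $i$ drifts at the points of a Poisson process of rate $d$, independently across entities. Each drift draws a new value uniformly from $[0,1]$. Thus, as in the Markov chain of [3], a drift never repairs an error. All states are known to everyone at time $0$, and all processes are right-continuous.

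An entity has two actions.

- A **measurement** costs $k_m>0$, is private, and sets $\widehat X_i$ to the current value of $X_i$.
- A **packet** costs $k_\lambda=\eta k_m\ge0$ and reaches everyone at once. Its sender is known and its content is arbitrary. We write $\widetilde X_i(t)$ for the last state claimed by $i$.

A strategy may use the entity's own past measurements, the packets, and random signals. The signals are independent of the states but may be correlated across entities. An entity can transmit at the instant it measures. It needs a reaction time $\delta>0$, which may be arbitrarily small, to act on another entity's packet. Strategies take finitely many actions in bounded time, so play is well defined. Entities observe nothing else. In particular, they do not observe their own penalty.

Define

$$Z_i=\{t:\widehat X_j(t)=\widetilde X_j(t)=X_j(t)\ \text{for all } j\ne i\},\qquad R_i=\{t\in Z_i:\widehat X_i(t)=X_i(t)\}.$$

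The points of $R_i$ are the *resets* of $i$, and the maximal intervals outside $R_i$ are its *error periods*. Its BAoII is

$$\Delta_i(t)=t-\sup\,(R_i\cap[0,t]).$$

For $n=2$ this is the penalty defined in [3]. The closed form in [3] evaluates half the mean length of an error period. We use the time average of the penalty instead.

Let $M_i(H)$ and $Q_i(H)$ count the measurements and packets of $i$ up to time $H$. Under a strategy profile $\sigma$, the individual and social costs are

$$J_i^H(\sigma)=\frac1H\,\mathbb E\Big[\int_0^H\Delta_i\,dt+k_mM_i(H)+k_\lambda Q_i(H)\Big],\qquad \mathcal C(\sigma)=\limsup_{H\to\infty}\frac1n\sum_iJ_i^H(\sigma).$$

A profile of finite cost is an **equilibrium** if, for each $i$,

$$J_i^H(\sigma)-\inf_{\sigma_i'}J_i^H(\sigma_i',\sigma_{-i})\to0\qquad(H\to\infty).$$

This is the usual uniform notion for undiscounted games, except that we do not require the averages to converge.

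Let $\mathcal C^{\rm opt}$ and $\mathcal C^{\rm eq}$ be the infima of $\mathcal C$ over all profiles and over all equilibria. The **price of stability** is

$$\mathrm{PoS}=\mathcal C^{\rm eq}/\mathcal C^{\rm opt}.$$

It is the loss that no self-enforcing protocol can avoid.

## IV. System Overview

### A. Cooperative Benchmark

Put

$$q(x)=1-e^{-dx},\qquad g_\nu(x)=x-\frac{1-e^{-\nu x}}{\nu},\qquad \Psi_\nu(T)=\int_0^Tg_\nu(x)\,dx.$$

Here $g_\nu(x)$ is the mean age of the first point of a rate-$\nu$ Poisson process after time $x$, taken as zero if there is no point. Write $g=g_{nd}$ and $\Psi=\Psi_{nd}$.

In the **$T$-schedule**, everyone measures at the grid times $T,2T,\dots$ and transmits the result if it has changed. Its cost is

$$c(T)+k_\lambda\frac{q(T)}T,\qquad\text{where}\quad c(T)=\frac{\Psi(T)+k_m}{T}.\tag{1}$$

Let $a_i(t)$ be the time since $i$ last measured, counting time $0$ as a measurement. Let $\alpha_i(t)=t-\sup(Z_i\cap[0,t])\le\Delta_i(t)$ be the age caused by the other entities alone.

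For a horizon $H$, choose $i$ and $t\in[0,H]$ uniformly at random. Write $\Delta,\alpha,a$ for the resulting random variables, and use bars for their means. Let $m$ be the mean number of measurements per entity per unit time.

**Lemma 1.** *Every profile satisfies $\bar\Delta\ge m\Psi(1/m)$ and $\mathbb E(a-\Delta)^+\le1/(nd)$. Hence $\min c\le\mathcal C^{\rm opt}\le(1+\eta)\min c$. In particular, a $T$-schedule is optimal when $k_\lambda=0$.*

*Proof.* See Appendix A. ∎

### B. Enforcing Transmissions

Call $T$ **stable** if there is a constant $K$ with the following property. When the others follow the $T$-schedule unconditionally, every strategy of $i$ satisfies

$$\mathbb E\Big[\int_0^{NT}\Delta_i\,dt+k_mM_i(NT)\Big]\ge NT\,c(T)-K\qquad\text{for all }N.\tag{2}$$

In other words, measuring on the grid is in the entity's own interest.

**Lemma 2.** *If $T$ is stable, some equilibrium with truthful packets has cost (1).*

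*Proof.* See Appendix B. ∎

**Lemma 3.** *The period $T$ is stable under either of the following conditions.*

*(i)* $\displaystyle \frac{2\Psi(T)}n\le k_m\le k_+(T):=\frac{(n-2)\Psi_d(T)+\Psi(T)}{n-1}$.

*(ii) $\gamma\le k_m\le\Gamma-\gamma$, where $\mu=(n-1)d$, $\ \gamma=2dT/\mu^2$, and $\Gamma=T g_\mu(T)\,q(T)\,(1-e^{-\mu\min(\delta,T)})$.*

*Proof.* See Appendix C. ∎

### C. Forging Measurements

Any entity can **forge**. It simulates an independent copy of its state process from the same initial value, runs its prescribed strategy on the copy, and sends the resulting packets. Simulated measurements are free. The packets and the set $Z_i$ keep their joint law, so no test can detect the deviation. The entity then takes real measurements only when it pleases. This constrains every equilibrium.

**Lemma 4.** *Take an equilibrium and a sequence of horizons $H\to\infty$ along which $\bar\Delta,\bar\alpha,m$ converge. For every $S>0$, the limits satisfy*

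$$\bar\Delta+k_mm\le\bar\alpha+\frac{\Psi_d(S)+k_m}{S}+2wv\sqrt{\bar\alpha}+w^2v^2,\tag{3}$$

*where $w=e^{dS}-1$ and $v=\sqrt S+2\sqrt{\bar\alpha}$.*

*Proof.* See Appendix D. ∎

### D. Price of Stability

**Theorem 1.** *Let $T_1$ solve $\Psi(T_1)=nk_m/2$. For all parameters,*

$$\mathrm{PoS}\le\frac{n+2+2\eta\,q(T_1)}{3n^{1/3}}.$$

*If $n,k_m,k_\lambda$ are fixed and $d\to0$, then*

$$\mathrm{PoS}\to\rho_n:=\frac{n+2}{3n^{1/3}}.$$

*In particular, for $k_\lambda=0$ the supremum of $\mathrm{PoS}$ over $d$ is exactly $\rho_n$.*

*Proof.* See Appendix E. ∎

Although $\rho_n$ is unbounded, the loss at a fixed drift rate stays bounded as $n$ grows.

**Theorem 2.** *Let $\varepsilon=(k_md^2)^{1/3}$. Put $\Phi=1$ if $\varepsilon\ge1$. If $\varepsilon<1$, put*

$$\Phi=\begin{cases}n^{2/3},& n\le\varepsilon^{-1},\\ \varepsilon^{-1}n^{-1/3},&\varepsilon^{-1}\le n\le\varepsilon^{-3/2},\\ \varepsilon^{-1/2},& n\ge\varepsilon^{-3/2}.\end{cases}$$

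*There are absolute constants $c_1,c_2>0$ such that, for all parameters,*

$$\frac{c_1}{1+\eta}\,\Phi\le\mathrm{PoS}\le c_2(1+\eta)\,\Phi .$$

*Proof.* See Appendix E. ∎

The last theorem says exactly when the loss disappears in a large environment. Define

$$c_\infty(T)=\frac T2+\frac{k_m+k_\lambda q(T)}T.$$

This function is strictly convex, because $q(T)/T=d\int_0^1e^{-dTu}du$ is convex. Let $T^*$ be its minimizer and $c^*$ its minimum.

**Theorem 3.** *Fix $d,k_m,k_\lambda,\delta$ and let $n\to\infty$. Then $\mathcal C^{\rm opt}\to c^*$. Moreover, $\mathrm{PoS}\to1$ if*

$$k_m\le (T^*)^2\,q(T^*),\tag{4}$$

*and $\liminf\mathrm{PoS}>1$ otherwise. For $k_\lambda=0$, condition (4) reads $k_md^2\ge(\ln2)^2/2$. If $k_\lambda=0$ and this inequality is strict, then $\mathrm{PoS}=1$ for all sufficiently large $n$.*

*Proof.* See Appendix F. ∎

To interpret (4), note that in a large environment resets occur essentially only at grid times. An entity that skips one measurement saves $k_m$. With probability $q(T)$ it misses the reset, and two triangles of area $T^2/2$ merge into one of area $2T^2$. Its expected loss is therefore $T^2q(T)$. Theorem 3 shows that when the saving exceeds this loss at $T^*$, no system of rewards and punishments within the game recovers the optimum.

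## V. Results

The numbers in this section are evaluations of the formulas above. Table I shows the slow-drift limit. For the two entities of [3], the loss is about $5.8\%$.

**Table I. Limit of the price of stability as $d\to0$.**

| $n$ | 2 | 3 | 5 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| $\rho_n$ | 1.058 | 1.156 | 1.365 | 1.857 | 7.33 | 33.4 |

To turn (4) into a threshold on the drift rate, put $x=dT^*$. This quantity increases with $k_md^2$ and solves

$$x^2/2=k_md^2\,[1+\eta(1-(1+x)e^{-x})].$$

Condition (4) becomes

$$2(1-e^{-x})\,[1+\eta(1-(1+x)e^{-x})]\ge1 .$$

The left side increases in $x$. If $x_\eta$ gives equality, then (4) is equivalent to $k_md^2\ge x_\eta^2(1-e^{-x_\eta})$. The threshold is about $0.240$ for $\eta=0$ and $0.120$ for $\eta=2$.

The high-immersion example of [3] has $k_m=5\cdot10^{-4}$ and $\eta=2$, with time in seconds. With these costs, a large selfish environment is asymptotically optimal exactly when $d$ is at least about $15.5$ Hz. A slow digital twin with the same costs and $d=0.01$ Hz is far below the threshold. The two breakpoints of $\Phi$ are then near $270$ and $4500$ entities.

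The bounded loss comes from the joint reset in BAoII. Suppose instead that each entity paid the sum of $n$ separate AoII terms, one per state, with $d,k_m,k_\lambda$ fixed. Forging and measuring with period $1$ leaves the packets and the $n-1$ foreign terms unchanged. Every equilibrium then has $k_mm\le\Psi_d(1)+k_m$, so its cost is at least $nm\Psi_d(1/m)=\Omega(n)$. The $T$-schedule with $T=n^{-1/3}$ costs $O(n^{1/3})$. The additive metric therefore has price of stability $\Omega(n^{2/3})$ at every drift rate.

## VI. Conclusions

In the model studied here, reciprocity can enforce transmissions, while measurements must be worth their cost to the entity that takes them. This leads to an exact slow-drift loss, a loss that is bounded in $n$ at each drift rate, and a sharp threshold for efficiency in large environments.

Two constants remain open. For $k_\lambda>0$, the worst case over $d$ is only located between $\rho_n$ and $(n+2+2\eta)/(3n^{1/3})$. Below the threshold, the large-$n$ loss is known only up to constant factors. Discounting, correlated states and occasional verification of claims are natural next steps. Verification would also address the fact that, under BAoII, a sender is indifferent to the truth of its own packets.

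## Appendix

Write $k=k_m$ and $x\wedge y=\min(x,y)$. The symbol $\asymp$ means equality up to absolute constant factors. The formula

$$\Psi_\nu(T)=T^2\int_0^1(1-u)(1-e^{-\nu Tu})\,du$$

gives the following facts.

- $\Psi_\nu(T)/T^2$ is nondecreasing and $\Psi_\nu(T)/T^3$ is nonincreasing. Hence $2\Psi(T)\le Tg(T)\le3\Psi(T)$, and $c$ is nondecreasing where $\Psi\ge k$.
- $\Psi/n\le\Psi_d\le\Psi$. Hence $\max(2\Psi/n,\Psi_d)\le k_+\le\Psi$.
- $\Psi_\nu(T)\asymp T^2\min(1,\nu T)$, and $T/2-1/\nu\le\Psi_\nu(T)/T\le T/2$.
- $\Psi_\nu(T)\le\nu T^3/6$, and the ratio of the two sides tends to $1$ as $\nu T\to0$.

### A. Proof of Lemma 1

Condition on all signals and observations up to time $t$. The drifts of the entities $j$ in $(t-a_j(t),t]$ have not been observed, so they remain independent Poisson processes. Let $D$ be the age of the oldest of these drifts, or $0$ if there is none. Then $\Delta_i(t)\ge D$ for every $i$. Conditionally, for $x\ge0$,

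$$\mathbb P(D\le x)=\exp\Big(-d\sum_j(a_j-x)^+\Big)\le\frac1n\sum_je^{-nd(a_j-x)^+}.\tag{5}$$

Integrating the complementary probability gives $\bar\Delta\ge\mathbb E\,g(a)$.

Each measurement keeps $a_i\le x$ for at most $x$ time units, so

$$\mathbb P(a\le x)\le mx.\tag{6}$$

Thus $a$ stochastically dominates the uniform law on $[0,1/m]$, and $\mathbb E\,g(a)\ge m\Psi(1/m)$. The mean cost at horizon $H$ is therefore at least $c(1/m)-k/H$. The upper bound on $\mathcal C^{\rm opt}$ follows from (1).

The equality in (5) also shows that $d\sum_j(a_j-D)^+$ is at least $y>0$ with probability at most $e^{-y}$. Its mean is at most $1$, which gives $\mathbb E(a-\Delta)^+\le1/(nd)$. ∎

### B. Proof of Lemma 2

Let $\hat c$ be the cost (1) and $q=q(T)$. Each entity follows the $T$-schedule with a quota. At time $jT$ it also transmits an unchanged value if its packet count would otherwise be below $\lfloor jq\rfloor$. If anyone misses the quota, everyone stops transmitting forever, as soon as they can react.

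Let $S_j$ count the first $j$ periods in which a given entity drifts. Its number of extra packets by time $NT$ is $\max_{j\le N}(\lfloor jq\rfloor-S_j)^+$. By Doob's inequality this has mean $O(\sqrt N)$, so $J_i^H\to\hat c$. The extra packets are determined by the ordinary ones and reveal nothing new, so (2) still applies.

Now let $i$ deviate. Let $\tau$ be the first grid time up to $H$ at which it misses the quota, or the last grid time up to $H$ if it never does. Apply (2) to the strategy that follows the deviation until $\tau$ and then measures at $\tau,\tau+T,\dots$. This gives

$$\mathbb E\Big[\int_0^\tau\Delta_i\,dt+kM_i(\tau)\Big]\ge c(T)\,\mathbb E\tau-K-k.$$

By time $\tau$ the deviator has sent at least $q\tau/T-2$ packets. If it misses the quota, no drift of another entity after $\tau+\delta$ is ever repaired. Otherwise $H-\tau<T$. Hence

$$HJ_i^H\ge\mathbb E\big[\hat c\,\tau+\Psi_d((H-\tau-\delta)^+)\big]-O(1)\ge\hat cH-O(1),$$

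because $\Psi_d$ grows quadratically. The constants depend on neither $H$ nor the deviation. ∎

### C. Proof of Lemma 3

The measurements of $i$ cut $[0,NT)$ into $M'\le M_i(NT)+1$ intervals.

**Part (i).** Let $b=t\bmod T$. Given the information of $i$, its own drifts in the last $a_i(t)$ time units and the others' drifts in the last $b$ time units are independent Poisson processes. Each such drift keeps $i$ in error up to $t$. So $\mathbb E\Delta_i(t)\ge\mathbb EF(a_i(t),b)$, where

$$F(a,b)=\int_0^\infty(1-uv^{n-1})\,dx,\qquad u=e^{-d(a-x)^+},\quad v=e^{-d(b-x)^+}.$$

Note that $F(b,b)=g(b)$. Define

$$G(a,b)=nF(a,b)-g(a)-(n-1)g(b)=\int_0^\infty\big(u^n+(n-1)v^n-nuv^{n-1}\big)dx.$$

By the AM–GM inequality, $G\ge0$. For $a\ge b$ we have $u\le v$, where the integrand decreases in $u$. So $G$ is nondecreasing in $a$ on $a\ge b$.

Put $h=Tg(T)-\Psi(T)\le2\Psi(T)$. We integrate the three parts of $nF$ over $[0,NT)$ along any sample path.

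- The tangent bound $\Psi(\ell)\ge\Psi(T)+g(T)(\ell-T)$, summed over the interval lengths $\ell$, gives $\int g(a_i)\ge N\Psi(T)+(N-M')h$.
- We have $\int g(b)=N\Psi(T)$.
- Fix a phase $b$. Each interval contains at most one time $jT+b$ at which $a_i<T$. So $a_i\ge T$ at no fewer than $N-M'$ of these times. Therefore $\int G\ge(N-M')^+\int_0^TG(T,b)\,db$.

Direct integration gives

$$F(T,b)-F(b,b)=g_d(T-b)+q(T-b)\,\frac{1-e^{-ndb}}{nd}.$$

Its integral over $b\in[0,T]$ is $\Psi_d(T)+(\Psi(T)-\Psi_d(T))/(n-1)=k_+(T)$. It follows that $h+\int_0^TG(T,b)\,db=nk_+(T)$. Adding the three bounds,

$$\int_0^{NT}F\,dt-N\Psi(T)\ge\begin{cases}(N-M')\,k_+(T),&M'\le N,\\ (N-M')\,h/n,&M'>N.\end{cases}$$

Since $h/n\le k\le k_+(T)$, both expressions are at least $(N-M')k$. This proves (2) with $K=k$.

**Part (ii).** Let $\Delta^\circ$ be the BAoII that $i$ would have, for the same drifts, if it measured on the grid. Let $E_j$ be the delay from $jT$ to the next drift of another entity. It is exponential with rate $\mu$, and independent of the drifts and actions of $i$ before $(j+1)T$. For $s\in[0,1]$ put

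$$\pi(s)=\frac{1-e^{-\mu Ts}}{1-e^{-\mu T}}\in[s,1].$$

*Gain from measuring off the grid.* We have $\Delta_i\ge\Delta^\circ$ throughout $[jT,(j+1)T)$, unless $i$ drifts in this period and detects the drift at a phase $y<E_j$. In that case $\Delta_i\ge\Delta^\circ-E_j$ after the first such phase, so the area saved is at most $(T-y)E_j$.

A measurement at phase $y=sT$ detects a drift of the current period with conditional probability at most $d\cdot y$. The expected saving charged to it is therefore at most

$$(T-y)\,d\,y\,(y+1/\mu)\,e^{-\mu y}\le\gamma(1-s)\pi(s).$$

Here we used $x(x+1)e^{-x}\le2(1-e^{-x})$.

*Loss from missing a grid time.* For $j\ge1$, let $x_j=a_i(jT)$, and let $y_j$ be the delay from $jT$ to the next measurement. Put $\delta'=\delta\wedge T$.

Suppose $i$ has an undetected drift at $jT$ and $E_j<y_j\wedge\delta'$. Then it has no reset in $[jT,(j+1)T)$, and $\Delta_i\ge\Delta^\circ+(T-E_{j-1})^+$ throughout that period.

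Because of the reaction time, $x_j$ and $y_j\wedge\delta'$ are chosen without the packets sent at $jT$. They are thus independent of $E_{j-1}\wedge T$ and $E_j$. Given $x_j$ and $y_j\wedge\delta'$, an undetected drift has probability $q(x_j)$, independently of the other entities. Since $q$ is concave, the expected loss is at least

$$Tg_\mu(T)\,\mathbb E\big[q(x_j)(1-e^{-\mu(y_j\wedge\delta')})\big]\ge\Gamma\,\mathbb E\Big[\Big(\frac{x_j}T\wedge1\Big)\,\pi\Big(\frac{y_j}T\wedge1\Big)\Big].$$

*Accounting.* Consider one of the $M'$ intervals, running from $(j+s)T$ to $(j+r+s')T$, with $r$ an integer and $s,s'\in[0,1)$. Charge it the cost and the saving of its closing measurement, and the losses at its interior grid times. The total is at least

$$k-\gamma(1-s')\pi(s')+\Gamma\ell_r,$$

where $\ell_0=0$, $\ \ell_1=(1-s)\pi(s')$, and $\ell_r=r-1-s+\pi(s')$ for $r\ge2$. We claim that this is at least $k(r+s'-s)$.

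- For $r=0$, the total is at least $ks'$, since $\gamma\le k$.
- For $r=1$, it is at least $k+[k(1-s)+\gamma(s'-s)]\pi(s')$, since $\Gamma\ge k+\gamma$. If $s'\ge s$, the second term is at least $k(1-s)s'\ge k(s'-s)$. If $s'<s$, it is at least $\gamma(s'-s)\ge k(s'-s)$.
- For $r\ge2$, it is at least $k+k(r-1-s)+k\pi(s')\ge k(r+s'-s)$.

The numbers $r+s'-s$ sum to $N$, and $\mathbb E\int_0^{NT}\Delta^\circ=N\Psi(T)$. This proves (2) with $K=k$. ∎

### D. Proof of Lemma 4

**A pathwise bound.** Fix a set $Z\subset[0,H)$ that contains $0$ and is a finite union of intervals of the form $[x,y)$. Let $\alpha(t)=t-\sup(Z\cap[0,t])$. Call the maximal intervals outside $Z$ its *gaps*.

Fix measurement times that cut $[0,H)$ into half-open *cells* of length at most $S$. Call a point of $Z$ a *real reset* if entity $i$ has not drifted since the start of that point's cell. Let $\Delta'(t)$ be the time since the last real reset.

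Number the cells that meet $Z$ by $r=1,2,\dots$, and use the following notation.

- $\Lambda_r$ is the length of the longest gap whose closure meets the closure of cell $r$, or $0$ if there is none. Put $V_r=S+\Lambda_r$.
- $I_r$ runs from the first point of $Z$ in cell $r$ to the first point of $Z$ in cell $r+1$, or to $H$ for the last cell.
- $\xi_r$ indicates a drift of $i$ in cell $r$, and $e_r$ is the time of the first one, or $\infty$ if there is none. The $\xi_r$ are independent, with means at most $p=q(S)$.
- $U_0=0$ and $U_r=\xi_r(V_r+U_{r-1})$.

The $I_r$ partition $[0,H)$, and $|I_r|\le V_r$. A gap of length $L$ touches at most two numbered cells and contributes $L^2/2$ to $\int\alpha$. So

$$\sum_r\Lambda_r^2\le4\int_0^H\alpha\,dt.\tag{7}$$

For $t\in I_r$ and $z=t-\alpha(t)$, we claim that

$$\Delta'(t)-\alpha(t)\le(z-e_r)^++\xi_r(\Lambda_r+U_{r-1})\le U_r.\tag{8}$$

If $e_r>z$, the left side is zero. Otherwise let $z'=\sup(Z\cap[0,e_r))$, so that $z'\ge e_r-\Lambda_r$. If $Z$ has points in cell $r$ before $e_r$, they are real resets, and $t-\Delta'(t)\ge z'$. If it has none, $z'$ is the supremum of $Z$ in cell $r-1$, and induction gives $t-\Delta'(t)\ge z'-U_{r-1}$. This proves the first inequality. The second follows from $(z-e_r)^+\le S\xi_r$.

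**The deviation.** Let $i$ forge and take real measurements with period $S$ and a uniformly random phase. Its real drifts are independent of $Z_i$, so we may condition on $Z=Z_i$.

For fixed $t$, the distance from the start of the cell to $z$ is stochastically at most uniform on $[0,S]$. So the first term in (8) has mean at most $\Psi_d(S)/S$.

Now fix the phase too. We have $\mathbb EU_r\le p(V_r+\mathbb EU_{r-1})$. In the Euclidean norm over $r$, this gives $\|\mathbb EU\|\le w\|V\|$, since $p/(1-p)=w$. The second term in (8) therefore has expected integral at most

$$p\sum_rV_r(\Lambda_r+\mathbb EU_{r-1})\le w\|V\|\,\|\Lambda\|+w^2\|V\|^2 .$$

There are at most $H/S+2$ cells, so $\|V\|\le S\sqrt{H/S+2}+\|\Lambda\|$. Insert (7), divide by $H$, and average over $Z_i$ and $i$ using Jensen's inequality.

The deviators' mean cost for age and measurements is then at most the right side of (3) plus $o(1)$. Their packet cost is unchanged. The equilibrium condition gives (3). ∎

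### E. Proofs of Theorems 1 and 2

For an equilibrium, $\bar\Delta,\bar\alpha,m$ are bounded as $H\to\infty$. In this section they denote limits along a subsequence. By Lemma 1, $\mathcal C\ge\bar\Delta+km\ge c(1/m)$.

**Theorem 1, upper bound.** The period $T_1$ satisfies Lemma 3(i). By Lemma 2,

$$\mathcal C^{\rm eq}\le\frac k{T_1}\Big(\frac n2+1+\eta q(T_1)\Big).$$

For $x\le1$ we have $\Psi(xT_1)\ge x^3nk/2$, so

$$c(xT_1)\ge\frac k{T_1}\Big(\frac{nx^2}2+\frac1x\Big)\ge\frac32\,n^{1/3}\frac k{T_1}.$$

The same bound holds for $x>1$, since $c$ is nondecreasing beyond $T_1$. Lemma 1 now gives the stated ratio.

**Theorem 1, limit.** Let $d\to0$, and put $S=(3k/d)^{1/3}$ and $u=k/S=dS^2/3$. Then $dS\to0$, $T_1/S\to1$ and $q(T_1)\to0$. So $\limsup\mathrm{PoS}\le\rho_n$.

For the converse, it suffices to consider equilibria with $\mathcal C\le(n+2)u$. For these, $\bar\alpha=O(dS^2)$, $w=O(dS)$ and $v=O(\sqrt S)$. So (3) gives, uniformly over such equilibria,

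$$\bar\Delta+km\le\bar\alpha+\tfrac32u+o(u).\tag{9}$$

Next condition on all signals and observations up to $t$ and on the other entities' states. This determines $\alpha_i(t)$, while the drifts of $i$ in the last $a_i(t)\wedge S$ time units remain Poisson. If there is such a drift, $\Delta_i(t)$ is at least its age. If there is none, we still have $\Delta_i(t)\ge\alpha_i(t)$. Hence, at every horizon,

$$\bar\Delta\ge\mathbb E\,g_d(a\wedge S)+e^{-dS}\bar\alpha .$$

Suppose $mS>1$. By (6), the first term is at least $m\Psi_d(1/m)=(1-o(1))\,u/(2m^2S^2)$. The second is $\bar\alpha-o(u)$. Then (9) gives

$$\frac1{2(mS)^2}+mS\le\frac32+o(1).$$

The left side is strictly increasing for $mS\ge1$ and equals $3/2$ at $1$. So in all cases $mS\le1+o(1)$.

Thus $1/m\ge(1-o(1))T_1$. Since $c$ is nondecreasing beyond $T_1$,

$$\mathcal C\ge(1-o(1))\,c(T_1)=(1-o(1))\Big(\frac n2+1\Big)u.$$

Finally, $\mathcal C^{\rm opt}\le c(Sn^{-1/3})+k_\lambda d\le\frac32n^{1/3}u+o(u)$. This gives $\liminf\mathrm{PoS}\ge\rho_n$. ∎

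**Theorem 2.** Now put $S=(k/d)^{1/3}$, so that $dS=\varepsilon$ and $k=\varepsilon S^2$. Define $T_0\le T_e\le T_d$ by

$$\Psi(T_0)=k_+(T_e)=\Psi_d(T_d)=k.$$

We have $k/T_0\le\min c\le2k/T_0$ and $T_0\asymp\max(\sqrt k,\,Sn^{-1/3})$. Therefore

$$\min c\asymp S\min(\varepsilon^{1/2},\,n^{1/3}\varepsilon).\tag{10}$$

The period $T_e$ satisfies Lemma 3(i), so

$$\mathcal C^{\rm eq}\le(1+\eta)c(T_e)\le(1+\eta)c(T_d).$$

If $\varepsilon\ge1$, then $T_d\asymp\sqrt k$ and $c(T_d)\asymp\sqrt k\asymp\min c$. Since $\mathrm{PoS}\ge1$, this case is done.

If $\varepsilon<1$, then $T_d\asymp S$ and $c(T_d)\asymp S\min(1,n\varepsilon)$. We show that every equilibrium costs at least an absolute constant times this. That is clear if $\mathcal C\ge S$. Otherwise $\bar\alpha\le S$, $v\le3\sqrt S$ and $w\le2\varepsilon$. Since $\bar\Delta\ge\bar\alpha$, inequality (3) gives

$$km\le\big(\tfrac16+1+12+36\big)\varepsilon S\le50k/S.$$

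By Lemma 1, $\mathcal C\ge(50/S)\Psi(S/50)\asymp S\min(1,n\varepsilon)$.

Dividing $S\min(1,n\varepsilon)$ by the right side of (10) gives $\Phi$. The bounds on $\mathcal C^{\rm opt}$ in Lemma 1 complete the proof. ∎

### F. Proof of Theorem 3

**Step 1: the cooperative limit.** The $T^*$-schedule gives $\mathcal C^{\rm opt}\le c^*$.

For the converse, take any sequence of profiles with bounded costs $\mathcal C$ as $n\to\infty$. Choose $H\ge n$ so large that the mean cost at horizon $H$ is at most $\mathcal C+1/n$. If the profiles are equilibria, require also that no deviation gains more than $1/n$. The rates $m$ are bounded. By (6) and Lemma 1,

$$\mathbb P(\Delta\le x)\le m(x+n^{-1/2})+\frac{1}{d\sqrt n}=mx+o(1).\tag{11}$$

For a function $f$, write

$$\langle f\rangle=\frac1{nH}\sum_i\mathbb E\sum_Lf(L),$$

where $L$ runs over the lengths of the error periods of $i$ in $[0,H)$. Thus $\bar\Delta=\langle L^2/2\rangle$.

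We next bound the packet rate. Fix $j\ne i$. If $j$ drifts during a completed error period of $i$, it must send a packet in the closure of that period. These closures are disjoint.

Extend the drift processes to negative times, and let $A_j(t)$ be the time since the last drift of $j$. A drift of $j$ at a time $t$ with $A_j(t^-)>\Delta_i(t^-)$ is its first in that error period. Drifts arrive at rate $d$ independently of the past, so

$$\mathbb EQ_j(H)+1\ge d\int_0^H\mathbb P\big(A_j(t)>\Delta_i(t)\big)\,dt.$$

The $A_j(t)$ are independent exponentials of rate $d$. By the Glivenko–Cantelli theorem, the fraction of $j\neq i$ with $A_j(t)>x$ approaches $e^{-dx}$ uniformly in $x$, with mean maximal error $o(1)$. Hence the mean packet rate is at least

$$\mathbb E[d\,e^{-d\Delta}]-o(1)\ge\langle q\rangle-o(1).$$

With $W(L)=L^2/2+k_\lambda q(L)$, we obtain

$$\mathcal C\ge\langle W\rangle+km-o(1).\tag{12}$$

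Put $f(L)=W(L)-(c^*L-k)^+$. By the definition of $c^*$, this function is nonnegative and vanishes only at $0$ and $T^*$. By (11),

$$\langle(c^*L-k)^+\rangle=c^*\,\mathbb P(\Delta>k/c^*)\ge c^*-km-o(1).$$

Therefore

$$\mathcal C\ge c^*+\langle f\rangle-o(1),\tag{13}$$

and $\mathcal C^{\rm opt}\to c^*$.

**Step 2: sufficiency.** In Lemma 3(ii), $\gamma\to0$ and $\Gamma\to T^2q(T)$, uniformly for $T$ in compact subsets of $(0,\infty)$. Under (4), every fixed $T>T^*$ is therefore stable for large $n$. Lemma 2 gives $\limsup\mathcal C^{\rm eq}\le c_\infty(T)$. Letting $T\downarrow T^*$ shows that $\mathrm{PoS}\to1$.

For $k_\lambda=0$ we have $T^*=\sqrt{2k}$, and (4) says $q(T^*)\ge1/2$, that is, $kd^2\ge(\ln 2)^2/2$. Also $c\to c_\infty$ uniformly, so the minimizer of $c$ tends to $T^*$. If (4) is strict, that minimizer is stable for large $n$. Lemmas 1 and 2 then give $\mathrm{PoS}=1$.

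**Step 3: near-optimal play is almost periodic.** Suppose that, along some sequence $n\to\infty$, there are equilibria with $\mathcal C\to c^*$. We must derive (4). Write $T=T^*$.

By (13), $\langle f\rangle\to0$. For each $\beta>0$, the ratio $f(L)/L^2$ is bounded away from zero on $\{L>\beta,\ |L-T|>\beta\}$. So

$$\big\langle L^2\,\mathbf 1\{L>\beta,\ |L-T|>\beta\}\big\rangle\to0.\tag{14}$$

By (11), resets and error periods of length at most $\beta$ together occupy a fraction at most $m\beta+o(1)$ of the time. Hence, with probability tending to one, the random time $t$ lies in an error period of length $T+o(1)$. Together with (14), this gives $\bar\Delta\to T/2$ and $\langle W\rangle\ge W(T)/T-o(1)$.

Now (12) gives $\limsup m\le1/T$, and (11) gives $\liminf m\ge1/T$. So $m\to1/T$, and (6) yields $\mathbb E(a\wedge T)\ge T/2-o(1)$. By Lemma 1,

$$\mathbb E|a\wedge T-\Delta|=2\,\mathbb E(a\wedge T-\Delta)^++\bar\Delta-\mathbb E(a\wedge T)\to0.$$

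Let $z=t-\Delta_i(t)$. Fubini's theorem and Markov's inequality extend the last conclusions to a window around $t$. With probability tending to one, the following both hold.

- **(a)** Up to measure $o(1)$, the window $[t-10T,t+10T]$ is covered by error periods of length $T+o(1)$. Consequently, for $l=0,1,2,3$, one of these periods starts within $o(1)$ of $z-lT$, and there is a reset within $o(1)$ of that point.
- **(b)** Outside a subset of the window of measure $o(1)$, we have $a_i\wedge T=\Delta_i+o(1)$.

**Step 4: halving the measurements.** Fix $\zeta\in(0,T)$ and let $i$ forge. From now on, $a_i$, $\Delta_i$ and $R_i$ refer to the simulated play, which has the equilibrium law.

The entity draws $\theta$ uniformly from $[0,2T)$. At each epoch $t_j=\theta+2jT$, it schedules one real measurement for time

$$t_j+2T-(a_i(t_j)\wedge T)-\zeta .$$

This rule is causal and has rate $1/(2T)$. Its cells have length at most $S=4T$. Apply the pathwise bound of Appendix D with $Z=R_i$, so that $\alpha=\Delta_i$ there. Since $R_i\subset Z_i$, the deviator's true BAoII is at most $\Delta'$.

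Exactly one epoch lies in $[z-3T,z-T)$, and it is uniform on that interval, apart from a boundary event of probability $o(1)$. By (a) and (b), with probability tending to one, the measurement scheduled at this epoch falls at

- $z-\zeta+o(1)$, if the epoch is in the right half of the interval;
- $z-T-\zeta+o(1)$, if it is in the left half.

Let $\mathcal B$ be the event that (a) or this description fails, or that $i$ really drifts within $2\zeta$ after this measurement. Then $\mathbb P(\mathcal B)\le2d\zeta+o(1)$.

Outside $\mathcal B$, the first case gives $\Delta'=\Delta$. In the second case, the reset near $z-T$ is real, so $\Delta'-\Delta\le T+o(1)$. Moreover, $\Delta'=\Delta$ unless $i$ really drifts within $T+2\zeta$ after the measurement. Real drifts are independent of the simulation, so

$$\mathbb E[\Delta'-\Delta;\ \mathcal B^c]\le\tfrac12T\,q(T+2\zeta)+o(1).\tag{15}$$

It remains to bound the contribution of $\mathcal B$. Let $b_r\le V_r$ be the measure of the times $t\in I_r$ for which $\mathcal B$ occurs. By (8) and the Cauchy–Schwarz inequality,

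$$\mathbb E[\Delta'-\Delta;\ \mathcal B]\le\frac1H\Big(\mathbb E\sum_rb_r^2\Big)^{1/2}\Big(\mathbb E\sum_rU_r^2\Big)^{1/2}.$$

Since $U_r=\sum_{l=0}^{r-1}V_{r-l}\,\xi_r\cdots\xi_{r-l}$, Minkowski's inequality and (7) give

$$\Big(\mathbb E\sum_rU_r^2\Big)^{1/2}\le\frac{\sqrt p}{1-\sqrt p}\Big(\mathbb E\sum_rV_r^2\Big)^{1/2}=O(\sqrt H),\qquad p=q(4T).$$

Next, $V_r\le6T$ unless $\Lambda_r>2T$, and in that case $V_r\le3\Lambda_r$. Using (14),

$$\frac1H\,\mathbb E\sum_rb_r^2\le6T\,\mathbb P(\mathcal B)+18\,\langle L^2\mathbf 1\{L>2T\}\rangle\le12Td\zeta+o(1).$$

Hence $\mathbb E[\Delta'-\Delta;\mathcal B]\le O(\sqrt\zeta)+o(1)$, with a constant independent of $\zeta$ and $n$.

Averaged over $i$, the deviation leaves the packet cost unchanged and saves $k/(2T)-o(1)$ in measurements. No deviation gains more than $1/n$, so (15) gives

$$\frac k{2T}\le\frac12T\,q(T+2\zeta)+O(\sqrt\zeta).$$

Letting $\zeta\to0$ yields (4). Therefore, if (4) fails, $\liminf\mathrm{PoS}>1$. ∎
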